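\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,paralist,tikz}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\textbf{Non-Discriminatory Personalized Pricing\\ without Ordered Groups}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who knows every consumer's value must offer the same distribution of prices to all protected groups, conditional on cost. Strack and Yang (2025) solve this problem for two groups whose value densities are ordered by likelihood ratio. We assume only that value distributions are atomless and gains from trade are finite. For two groups, we give an explicit optimal rule, which irons the difference between the distribution functions and depends on one scalar equation. For any finite number of groups, we characterize an optimal rule and show that all groups weakly prefer it to every other profit-maximizing rule. The optimal price distribution is unique whenever full surplus extraction is impossible. With atoms, these last two conclusions can fail.
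\end{abstract}

\section{Introduction}

\paragraph{Motivation}
A disparate-impact test asks whether equally costly consumers from different protected groups face the same distribution of prices. \citet{SY25} determine how a fully informed monopolist responds to such a test. Their main theorem has two parts. A rule described by five cutoffs maximizes profit, and all Pareto undominated profit-maximizing rules agree on the surplus of each group. The second part is what gives the model a definite welfare prediction.

Both parts are proved for two groups whose densities have a common interval support and a monotone likelihood ratio. That condition fails when one group's values are more dispersed around the same mean. It fails for any two lognormal distributions with different log-variances, and it can fail when groups are ranked by first-order stochastic dominance. Race, religion and age also take more than two values. We ask what the seller does in these markets, and whether the welfare prediction is still definite.

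\paragraph{Results}
We allow any finite number of groups and any atomless value distributions with finite gains from trade. No density, common support, stochastic order, or bound on the number of crossings is needed.

Theorem~\ref{thm:main} extends both parts of Strack and Yang's theorem to this setting. It identifies an optimal rule that is deterministic, serves each group above a cutoff, and charges buyers prices that increase with their values. The rule is built from a system of conditions that determines the offers each group rejects. Among profit-maximizing rules, it is best for all groups simultaneously. In addition, unless the seller can extract all gains from trade, all profit-maximizing rules have the same price distribution.

Theorem~\ref{thm:two} solves the system explicitly for two groups. The seller irons the difference between the two distribution functions, flattening its peaks and troughs. One group retains surplus at the flattened peaks and the other at the flattened troughs. A pointwise formula gives the ironed function, however often the difference oscillates. The formula has one parameter, which solves a monotone scalar equation. The five-cutoff rule is the case of a single peak. In general there can be arbitrarily many bands of consumers who retain surplus, even under first-order stochastic dominance.

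We also find all surplus vectors generated by profit-maximizing rules (Proposition~\ref{prop:box}), and show that the welfare and uniqueness conclusions can fail with atoms (Proposition~\ref{prop:atoms}). For three or more groups we do not obtain an explicit formula. There we show that small linear programs approximate the optimum, and that finitely supported instances can encode any assignment problem (Proposition~\ref{prop:many}).

\paragraph{Related Literature}
The closest work is \citet{SY25}, from which we take the model, the notion of an undominated rule, and the use of duality.\footnote{Our comparisons refer to the 2025 arXiv version. Of the May 2026 revision (Cowles Foundation Discussion Paper 2447R1) we have seen only the abstract, which also describes two groups.} They represent the problem as an optimal transport between the two groups, building on \citet{SY24}. We optimize over the common price distribution instead. \citet{KZ21} and \citet{CEL22} study other fairness constraints on prices, and \citet{BBM15} describe the welfare outcomes of unconstrained segmentation. Optimizing over a common distribution is standard in regression under demographic parity \citep{CDHOP20,FWWZ26}. There it is optimal to match groups quantile by quantile, which is generally not so here.

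Several of our tools have antecedents. The count of accepted offers in Proposition~\ref{prop:curve} is a continuous form of the deficiency version of Hall's marriage theorem; see \citet{NW22} for transport under the same order constraint. Our ironing differs from that of \citet{M81} in that it balances lengths rather than areas. It is a relative of total variation denoising with absolute or quantile loss. For that problem, \citet{CE05} use a decomposition into level sets, \citet{KPR16} use clipped recursions that are discrete analogues of our reflected paths, and \citet{GC26} give a pointwise min--max formula for finite samples. Level sets of a difference of distribution functions also organize the concave-cost assignment problem of \citet{BTWZ23}. Our contributions are the reduction of the pricing problem to such an ironing problem, the resulting pricing rule, and the uniqueness and welfare results for any number of groups.

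Section~\ref{sec:model} sets up the model and Section~\ref{sec:optimal} states the main results. Sections~\ref{sec:welfare} and~\ref{sec:ext} treat welfare and extensions, Section~\ref{sec:sketch} outlines the argument, and Section~\ref{sec:con} concludes. Complete proofs are in the Appendix.

\section{Model}\label{sec:model}

\paragraph{Consumer Types}
There is a unit mass of consumers with unit demand. A consumer has a value $v\geq0$, a cost of service $c\geq0$, a protected characteristic $\theta$ in a finite set $\Theta$ with $n\geq2$ elements, and an independent index $r$ that is uniform on $[0,1]$. The seller observes all four and can use $r$ to randomize.

\paragraph{Distribution of Consumer Types}
Let $\alpha_{c,\theta}:=\PP[\theta\mid c]>0$, and let $F_{c,\theta}$ be the distribution function of $v$ given $(c,\theta)$. We assume that $\EE[(v-c)^+]<\infty$. Except where Section~\ref{sec:ext} says otherwise, we also assume that \emph{every $F_{c,\theta}$ is atomless}.

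\paragraph{Pricing Rules}
A pricing rule is a measurable function $p(v,c,\theta,r)\geq0$. A consumer buys if $v\geq p$, so profit is $\Pi(p):=\EE[(p-c)\one\{v\geq p\}]$.

\begin{definition}[\citealp{SY25}]
A pricing rule is \emph{non-discriminatory} if $p$ and $\theta$ are independent conditional on $c$.
\end{definition}

A rule is \emph{optimal} if it is non-discriminatory and maximizes profit among such rules.

\paragraph{Consumer Surplus and Welfare Loss}
Write
\[
CS(c,\theta;p):=\EE[(v-p)^+\mid c,\theta],\qquad WL(c,\theta;p):=\EE[(v-c)^+\one\{p>v\}\mid c,\theta].
\]
A non-discriminatory rule is \emph{undominated} if no other such rule weakly raises profit and every group's average surplus $\EE[(v-p)^+\mid\theta]$, with at least one increase strict.

\section{Optimal Non-Discriminatory Pricing}\label{sec:optimal}

The constraint does not link different costs. We therefore fix a cost $c$ with finite conditional gains from trade, condition on it, and drop it from subscripts. Measurability in $c$ is checked in the proof of Theorem~\ref{thm:main}. The demand of group $\theta$ at \emph{markup} $t\geq0$ and the total gains from trade are
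\[
S_\theta(t):=1-F_\theta(c+t),\qquad W:=\sum_\theta\alpha_\theta\int_0^\infty S_\theta(t)\diff t<\infty .
\]

\subsection{Optimal Pricing as the Choice of an Offer Curve}

Let $\cQ$ be the set of nonincreasing, right-continuous functions $[0,\infty)\to[0,\infty)$ that vanish at infinity. A non-discriminatory rule has an \emph{offer curve} $Q(t):=\PP[p-c>t\mid\theta]$, which is the same for every group. It belongs to $\cQ$ and has $Q(0)\leq1$. For any $Q\in\cQ$, define
\begin{equation}\label{eq:RA}
R^Q_\theta(t):=\sup_{s\geq t}\,[Q(s)-S_\theta(s)],\qquad A^Q_\theta:=Q-R^Q_\theta,\qquad
\pi(Q):=\sum_\theta\alpha_\theta\int_0^\infty A^Q_\theta(t)\diff t .
\end{equation}
If there are more offers than consumers above some markup, the excess must be rejected. Thus $R^Q_\theta(t)$ counts the offers above $t$ that group $\theta$ must reject, and $A^Q_\theta(t)$ counts those it can accept. Both functions belong to $\cQ$, as we verify in the Appendix.

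For $X\in\cQ$, let $X^{-1}(z):=\inf\{t\geq0:X(t)\leq z\}$. A consumer's \emph{rank} is $z:=1-F_\theta(v)$. When $Q(0)\leq1$, define the pricing rule
\begin{equation}\label{eq:rule}
p^Q:=c+\begin{cases}
(A^Q_\theta)^{-1}(z),&\text{if } z<A^Q_\theta(0),\\[2pt]
(R^Q_\theta)^{-1}\big(z-A^Q_\theta(0)\big),&\text{if } z\geq A^Q_\theta(0).
\end{cases}
\end{equation}
On the null set where this is infinite, set $p^Q:=c$. The rule gives the acceptable offers, in order, to the consumers with the highest values. It gives the other offers to everyone else.

\begin{proposition}[Offer Curve Representation]\label{prop:curve}
Let $Q\in\cQ$ with $Q(0)\leq1$, and let $p$ be any non-discriminatory rule with offer curve $Q$.
\begin{compactenum}[(i)]
\item The rule $p^Q$ is non-discriminatory with offer curve $Q$, and $\Pi(p)\leq\pi(Q)=\Pi(p^Q)$.
\item If $Q(0)=1$ and $\Pi(p)=\pi(Q)$, then $\PP[c+t<p\leq v\mid\theta]=A^Q_\theta(t)$ for all $t\geq0$ and all $\theta$, and
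\begin{equation}\label{eq:CS}
CS(c,\theta;p)\leq CS(c,\theta;p^Q)=\int_0^\infty\Big(\min\{S_\theta(t),A^Q_\theta(0)\}-A^Q_\theta(t)\Big)\diff t .
\end{equation}
Equality requires that $p$ and $p^Q$ serve the same $\theta$-consumers, up to a null set.
\end{compactenum}
\end{proposition}

The seller therefore chooses a single curve, whatever the number of groups.

\subsection{Profit-Maximizing Pricing Rules}

Let $\nu$ be the smallest measure on $(0,\infty)$ that dominates all the measures $-\diff S_\theta$. Put $Q^\nu(t):=\nu((t,\infty))$ and $M:=Q^\nu(0)\leq n$. If densities exist, then
\[
M=\int_c^\infty\max_\theta f_\theta(v)\diff v .
\]
Extracting all gains from trade requires charging $p=v$ whenever $v>c$, which is possible if and only if $M\leq1$. In the setting of \citet{SY25}, the condition $M>1$ is their Assumption~1.

When $M>1$, offers are scarce, and we attach a shadow cost $\lambda>0$ to the constraint $Q(0)\leq1$. A \emph{$\lambda$-schedule} is a measurable function $u:[0,\infty)\to[0,1]^\Theta$ such that, for all $t$ and $\theta$,
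\[
\sum_{\theta'} u_{\theta'}(t)=\one\{t>\lambda\}\qquad\text{and}\qquad b_\theta(t):=\alpha_\theta t-\int_0^tu_\theta(s)\diff s\geq0 .
\]
Then $\sum_\theta b_\theta(t)=\min\{t,\lambda\}$. One can read $\int_0^tu_\theta$ as the shadow value of a $\theta$-consumer with value $c+t$, and $b_\theta(t)$ as that group's contribution toward the cost of an offer at markup $t$.

Consider the following conditions on a $\lambda$-schedule $u$ and continuous functions $R_\theta\in\cQ$:
\begin{equation}\label{eq:system}
\begin{aligned}
&R_\theta\text{ is constant on every interval on which }b_\theta>0;\\
&\text{for almost every }t,\ \ u_\theta(t)>0\text{ only if }\theta\text{ minimizes }S_\theta(t)+R_\theta(t).
\end{aligned}
\end{equation}
The first says that a group rejects only offers to which it contributes nothing. The second says that shadow values rise only for the groups that limit the number of offers. A solution defines
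\begin{equation}\label{eq:envelope}
Q_\lambda(t):=\min_\theta\,(S_\theta+R_\theta)\big(\max\{t,\lambda\}\big),\qquad m(\lambda):=Q_\lambda(0).
\end{equation}

\begin{lemma}\label{lem:system}
For every $\lambda>0$, the system \eqref{eq:system} has a solution, and all solutions have the same $(R_\theta)_{\theta\in\Theta}$. The curve $Q_\lambda$ is the unique maximizer of $\pi(Q)-\lambda Q(0)$ on $\cQ$, and $R_\theta=R^{Q_\lambda}_\theta$. The function $m$ is continuous and nonincreasing. If $M>1$, the equation $m(\lambda)=1$ has a root.
\end{lemma}

\paragraph{An Optimal Pricing Rule}
If $M>1$, let $Q^\star:=Q_\lambda$ for a root of $m(\lambda)=1$; all roots give the same curve. If $M\leq1$, let $Q^\star:=Q^\nu$. Define $p^\star:=p^{Q^\star}$ at each cost. This rule does not use the index $r$.

\begin{theorem}[Optimal Pricing]\label{thm:main}
Consider any finite number of groups with atomless value distributions and finite gains from trade.
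\begin{compactenum}[(i)]
\item The rule $p^\star$ is optimal.
\item Every optimal rule $p$ satisfies $CS(c,\theta;p)\leq CS(c,\theta;p^\star)$ for all $\theta$ and almost all $c$. If $p$ is also undominated, then equality holds, and $p$ serves the same consumers as $p^\star$ up to a null set.
\item Let $p$ be optimal. For almost all $c$ at which $M>1$, the rules $p$ and $p^\star$ have the same distribution of offered prices. In each group they also have the same purchase probability and the same distribution of transaction prices.
\end{compactenum}
\end{theorem}

Part (iii) explains part (ii). The groups interact only through the price distribution. Once profit maximization determines that distribution, the seller's remaining choices are made group by group, so they create no conflict between groups.

\subsection{An Explicit Solution for Two Groups}

Let $\Theta=\{l,h\}$, where the labels imply no ranking. Write $\alpha:=\alpha_h$ and
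\[
\Delta(t):=S_h(t)-S_l(t)=F_l(c+t)-F_h(c+t).
\]
Fix $\lambda>0$. For each level $y\in\RR$, define
\[
Z_y(t):=\alpha\lambda+\int_\lambda^t\Big(\one\{\Delta(s)>y\}-(1-\alpha)\Big)\diff s,\qquad t\geq\lambda,
\]
and let $B_y$ be the reflection of $Z_y$ in $[0,\lambda]$.\footnote{\label{fn:sk}For a continuous path $Z$ that starts in $[0,\lambda]$, there is a unique continuous path $B=Z+\eta^0-\eta^1$ in $[0,\lambda]$ such that $\eta^0,\eta^1$ are continuous, nondecreasing and start at zero, $\eta^0$ increases only when $B=0$, and $\eta^1$ increases only when $B=\lambda$. See \citet{KLRS07}, who also give $B$ in closed form.} Thus $B_y$ starts at $\alpha\lambda$, rises at speed $\alpha$ while $\Delta>y$, and falls at speed $1-\alpha$ otherwise, pausing whenever it would leave $[0,\lambda]$. The \emph{ironed difference} at $t\geq\lambda$ is the supremum of the levels whose paths reach the top before the bottom, from $t$ onward:
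\begin{equation}\label{eq:D}
D_\lambda(t):=\sup\big\{y:\text{ there is }s\geq t\text{ with }B_y(s)=\lambda\text{ and }B_y>0\text{ on }[t,s]\big\}.
\end{equation}

\begin{theorem}[Optimal Pricing by Ironing]\label{thm:two}
Consider two groups with atomless value distributions and finite gains from trade, and let $\lambda>0$.
\begin{compactenum}[(i)]
\item The function $D_\lambda$ is continuous, has bounded variation, and vanishes at infinity. In the solution of \eqref{eq:system}, $R_h(t)$ is the total increase and $R_l(t)$ is the total decrease of $D_\lambda$ on $[\max\{t,\lambda\},\infty)$.
\item Among functions $D$ on $[\lambda,\infty)$ with these three properties, $D_\lambda$ is the only one that admits an absolutely continuous $b:[\lambda,\infty)\to[0,\lambda]$ with $b(\lambda)=\alpha\lambda$ and
\begin{equation}\label{eq:iron}
\begin{aligned}
&b'\in[\alpha-1,\alpha],\quad b'=\alpha\text{ on }\{\Delta>D\},\quad b'=\alpha-1\text{ on }\{\Delta<D\}\quad\text{a.e.};\\
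&(\diff D)^+\text{ is carried by }\{b=0\},\quad(\diff D)^-\text{ is carried by }\{b=\lambda\}.
\end{aligned}
\end{equation}
\end{compactenum}
\end{theorem}

When $M>1$, equations \eqref{eq:D}, \eqref{eq:envelope} and \eqref{eq:rule} therefore give $p^\star$ in terms of the primitives and the root of $m(\lambda)=1$.

Part (ii) describes the shape of the solution. The function $D_\lambda$ is locally constant wherever it differs from $\Delta$. An isolated peak is cut off where its width is $\lambda/\alpha$, the distance over which $b$ climbs from $0$ to $\lambda$. An isolated trough is filled to width $\lambda/(1-\alpha)$. Formula \eqref{eq:D} also handles peaks and troughs that are too close together to be treated separately. On $[\lambda,\infty)$ we have
\[
S_h-A^{Q_\lambda}_h=(\Delta-D_\lambda)^+,\qquad S_l-A^{Q_\lambda}_l=(D_\lambda-\Delta)^+ .
\]
Hence, up to a null set, an $h$-buyer with value $c+t$ retains surplus under $p^\star$ exactly when $\Delta(t)>D_\lambda(t)$. An $l$-buyer does so exactly when $\Delta(t)<D_\lambda(t)$.

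\paragraph{Relation to the Five-Cutoff Rule}
Under the likelihood ratio order, $\Delta$ has one peak. Let $\kappa^1,\dots,\kappa^5$ be the cutoffs of \citet[Lemma~2]{SY25}, and put $k_j:=\kappa^j-c$ and $\lambda:=k_1$. Let $D$ equal $\Delta(k_3)$ on $[k_1,k_3]$, equal $\Delta(k_4)=\Delta(k_5)$ on $[k_4,k_5]$, and equal $\Delta$ elsewhere. Their equations $k_1=(1-\alpha)k_3=\alpha(k_5-k_4)$ say that $b$ falls from $\alpha\lambda$ to $0$ on the first interval and climbs to $\lambda$ on the second. So \eqref{eq:iron} holds. Their equation $\Delta(k_4)=\Delta(k_3)+F_h(\kappa^1)$ says that $m(\lambda)=1$. The remaining cutoff $\kappa^2$ is the lowest value at which $l$-consumers buy.

\paragraph{An Example with Many Bands}
Let $c=0$ and $\alpha=1/2$. Fix an even $N\geq4$ and put $\varepsilon:=1/(2N-1)$. On $[j,j+1)$, for $j=0,\dots,N-1$, let
\[
f_l=\frac{1+(-1)^j\varepsilon}{N},\qquad f_h=\frac{1-(-1)^j\varepsilon}{N}.
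\]
Then $M=1+\varepsilon$, and $\Delta(t)=(2\varepsilon/N)\operatorname{dist}(t,2\mathbb Z)$ on $[0,N]$. In particular, $F_h$ first-order stochastically dominates $F_l$.

Take $\lambda=1/4$. Let $D=\Delta(1/2)$ on $[1/4,1/2]$, let $D=\Delta(j-1/4)$ on $[j-1/4,j+1/4]$ for $j=1,\dots,N-1$, and let $D=\Delta$ elsewhere (Figure~\ref{fig}). Let $b$ fall from $1/8$ to $0$ on the first interval, climb to $1/4$ around each odd $j$, fall to $0$ around each even $j$, and stay constant elsewhere. Then \eqref{eq:iron} holds. The total increase of $D$ is $\varepsilon(N-1)/(2N)=F_h(1/4)$, so $m(1/4)=S_h(1/4)+F_h(1/4)=1$.

Under $p^\star$, the $h$-consumers within $1/4$ of an odd integer retain surplus. So do the $l$-consumers within $1/4$ of $2,4,\dots,N-2$. Between these bands, everyone pays their value. The number of bands grows without bound in $N$, and they extend throughout the range of values.

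\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=2.6,yscale=2.2]
\draw[->,thick] (0,0)--(4.3,0) node[right]{$t$};
\draw[->,thick] (0,0)--(0,1.2);
\draw[gray,thick] (0,0)--(1,1)--(2,0)--(3,1)--(4,0);
\draw[blue,ultra thick] (0.25,0.5)--(0.5,0.5)--(0.75,0.75)--(1.25,0.75)--(1.75,0.25)--(2.25,0.25)--(2.75,0.75)--(3.25,0.75)--(4,0);
\draw[dotted] (0.25,0.5)--(0.25,0) node[below]{$\lambda$};
\foreach \x in {1,2,3,4} \node[below] at (\x,0) {$\x$};
\node[gray,above] at (1,1) {$\Delta$};
\node[blue,above] at (2,0.27) {$D_\lambda$};
\end{tikzpicture}
\caption{The difference $\Delta$ and the ironed difference $D_\lambda$ for $N=4$.}
\label{fig}
\end{figure}

\section{Welfare Implications}\label{sec:welfare}

If $M\leq1$, no consumer retains surplus. In this section we fix a cost with $M>1$, allow any number of groups, and write $A_\theta:=A^{Q^\star}_\theta$ and $H_\theta:=S_\theta-A_\theta$.

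\begin{proposition}[Welfare Outcomes]\label{prop:box}
A vector $(\sigma_\theta)_{\theta\in\Theta}$ is the surplus vector of a rule that is optimal at cost $c$ if and only if
\[
\int_0^\infty\Big(H_\theta(t)-\min_{s\leq t}H_\theta(s)\Big)\diff t\ \leq\ \sigma_\theta\ \leq\ CS(c,\theta;p^\star)\qquad\text{for every }\theta .
\]
\end{proposition}

The set of outcomes is thus a box. In the setting of \citet{SY25} it is a segment, along which only the surplus of the low-value group varies. Their finding that both groups typically retain surplus also survives without an order on the groups.

\begin{proposition}\label{prop:positive}
Suppose that every $S_\theta$ is strictly decreasing on $[0,\infty)$, and that all level sets of $S_\theta-S_{\theta'}$ have Lebesgue measure zero for $\theta\neq\theta'$. Then $WL(c,\theta;p^\star)>0$ for every group, and $CS(c,\theta;p^\star)>0$ for all groups except at most one. If $n=2$, both groups have positive surplus.
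\end{proposition}

\section{Extensions}\label{sec:ext}

\subsection{Distributions with Atoms}

With atoms, define the rank as $z:=1-F_\theta(v)+r\,[F_\theta(v)-F_\theta(v-)]$, which is again uniform. The seller still chooses a single offer curve, but the groups may now disagree about which optimal curve is best.

\begin{proposition}\label{prop:atoms}
Fix a cost and allow atoms. Proposition~\ref{prop:curve}(i) remains true, and some rule of the form $p^Q$ is optimal. However, two undominated optimal rules can have different price distributions and different surplus vectors. This can happen with $M>1$ and two groups ranked by first-order stochastic dominance.
\end{proposition}

\subsection{Computing the Optimum with Many Groups}

For a positive integer $K$, let $\mathcal X_K:=\{0,1/K,\dots,K\}$. Let $x^K$ be the largest point of $\mathcal X_K$ not exceeding $(v-c)^+$, and put $S^K_\theta(t):=\PP[x^K>t\mid\theta]$. Consider the linear program
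\begin{equation}\label{eq:LP}
\max\ \frac1K\sum_{t}\Big(Q(t)-\sum_\theta\alpha_\theta R_\theta(t)\Big)\quad\text{s.t.}\quad Q(0)\leq1,\quad Q\leq S^K_\theta+R_\theta\ \text{ for all }\theta,
\end{equation}
over nonnegative, nonincreasing functions $Q,R_\theta$ on $\mathcal X_K\setminus\{K\}$. It has $(n+1)K^2$ variables, whereas a transport plan between $n$ groups on this grid has $(K^2+1)^n$. Extend an optimal $Q$ to a right-continuous step function $Q^K$ that vanishes from $K$ onward.

\begin{proposition}\label{prop:many}\mbox{}
\begin{compactenum}[(i)]
\item The profit of $p^{Q^K}$ is within $1/K+\EE[(v-c-K)^+]$ of the optimum. If values are atomless and $M>1$, then $Q^K\to Q^\star$ uniformly.
\item Let $(s_{ij})\in[0,1]^{k\times k}$ have nonincreasing rows, and let $a$ be the minimum of $\sum_js_{\tau(j)j}$ over permutations $\tau$. For each $T>k$, there is an explicit market with $k+1$ groups and $k+1$ possible values whose optimal profit lies in $[T-k+a,\ T-k+a+k^2/T]$.
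\end{compactenum}
\end{proposition}

Any square matrix can be put in the form required by (ii) by positive scaling and by adding constants to columns. A solution covering all numbers of groups and all distributions must therefore solve the general assignment problem. This does not exclude formulas for special families.

\section{A Proof Sketch for Theorems \ref{thm:main} and \ref{thm:two}}\label{sec:sketch}

Every $\lambda$-schedule gives an upper bound on $\pi(Q)-\lambda Q(0)$, and some schedule makes the bound tight. The system \eqref{eq:system} is the resulting complementary slackness condition.

The main step is uniqueness, since $\pi$ is not strictly concave. Fix one tight schedule. At each markup $t\geq\lambda$, we find a group that both contributes to the cost of offers and limits their number. Its rejection curve is locally constant at $t$, and $Q(t)=S_\theta(t)+R_\theta(t)$. This has two consequences. Every maximizer is continuous, because demands are continuous. And the difference of two maximizers takes only countably many values. The difference must then be constant, and it vanishes at infinity.

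With two groups, the contributions are described by one path $b=b_h$. We compare it with $B_y$ on each component of $\{R_l-R_h>y\}$ and of $\{R_l-R_h<y\}$. On the former, $B_y$ reaches the top before the bottom, and on the latter it cannot. This identifies $R_l-R_h$ with \eqref{eq:D}.

\section{Conclusion}\label{sec:con}

Non-discriminatory personalized pricing can be solved without ranking the protected groups. With atomless values and any finite number of groups, undominated profit maximization determines who is served and how much surplus each group keeps. With two groups, the optimal rule comes from ironing the difference between their value distributions. The likelihood ratio order makes that difference single-peaked, which is why it confines each group's surplus to one band of values.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
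\setcounter{equation}{0}
\setcounter{subsection}{0}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Proposition~\ref{prop:curve}]
For any $Q\in\cQ$,
\begin{equation}\label{eq:g}
A^Q_\theta(t)=g(Q(t)),\qquad\text{where}\quad g(q):=\inf_{s\geq0}\big[(q-Q(s))^++S_\theta(s)\big].
\end{equation}
Indeed, the terms with $s\geq t$ reproduce \eqref{eq:RA}, and those with $s<t$ are no smaller than the term with $s=t$. The function $g$ is nondecreasing and $1$-Lipschitz, with $g(0)=0$. Hence $A^Q_\theta$ and $R^Q_\theta$ belong to $\cQ$, and both are continuous if $Q$ is. Also $A^Q_\theta\leq S_\theta$, so $\pi(Q)\leq W$.

(i) Let $a_\theta(t):=\PP[c+t<p\leq v\mid\theta]$. For $s\geq t$, a buyer with markup above $t$ either has markup in $(t,s]$ or has $v-c>s$. Therefore
\begin{equation}\label{eq:hall}
a_\theta(t)\leq\inf_{s\geq t}\,[Q(t)-Q(s)+S_\theta(s)]=A^Q_\theta(t).
\end{equation}
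Ignoring any sales below cost gives $\Pi(p)\leq\sum_\theta\alpha_\theta\int_0^\infty a_\theta\leq\pi(Q)$.

For $X\in\cQ$, we have $X^{-1}(z)>t$ if and only if $z<X(t)$. The rank is uniform and $A^Q_\theta(0)+R^Q_\theta(0)\leq1$, so
\[
\PP[p^Q-c>t\mid\theta]=A^Q_\theta(t)+R^Q_\theta(t)=Q(t).
\]
Since $p^Q\geq c$, the rule is non-discriminatory. Now let $z<A^Q_\theta(0)$. For every $0\leq t<(A^Q_\theta)^{-1}(z)$ we have $z<A^Q_\theta(t)\leq S_\theta(t)$, and hence $v-c>t$. So this consumer buys. These sales yield profit $\pi(Q)$, and no sale loses money. Thus $\Pi(p^Q)=\pi(Q)$.

(ii) Equality of profits forces $a_\theta=A^Q_\theta$ almost everywhere, and hence everywhere by right-continuity. Since $Q(0)=1$, almost all prices exceed $c$. The buyers in group $\theta$ therefore have mass $A^Q_\theta(0)$, and
\[
CS(c,\theta;p)=\EE[(v-c)\one\{p\leq v\}\mid\theta]-\int_0^\infty A^Q_\theta .
\]
Values are atomless, so among sets of this mass the expectation is maximized only by $\{z<A^Q_\theta(0)\}$, up to a null set. This is the set served by $p^Q$. The mass of its members with $v-c>t$ is $\min\{S_\theta(t),A^Q_\theta(0)\}$, which gives \eqref{eq:CS}.
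\end{proof}

Write
\[
L_\lambda(Q):=\pi(Q)-\lambda Q(0),\qquad V(\lambda):=\sup_{Q\in\cQ}L_\lambda(Q)\in[0,W],\qquad U(u):=\sum_\theta\int_0^\infty u_\theta S_\theta .
\]
Let $u$ be a $\lambda$-schedule, let $Q,R_\theta\in\cQ$, and let $T>\lambda$. Almost everywhere, $\alpha_\theta=u_\theta+b_\theta'$ and $\sum_\theta b_\theta'=\one\{t\leq\lambda\}$. Integration by parts gives
\begin{equation}\label{eq:parts}
\begin{aligned}
\int_0^T\sum_\theta\alpha_\theta(Q-R_\theta)={}&\int_0^T\sum_\theta u_\theta(Q-R_\theta)+\int_0^\lambda Q\\
&-\sum_\theta\Big(b_\theta(T)R_\theta(T)+\int_{(0,T]}b_\theta\diff(-R_\theta)\Big).
\end{aligned}
\end{equation}
Since $0\leq b_\theta\leq\lambda$, the boundary term vanishes as $T\to\infty$. Taking $R_\theta=R^Q_\theta$ yields
\begin{equation}\label{eq:gap}
U(u)-L_\lambda(Q)=\sum_\theta\int_0^\infty u_\theta(S_\theta-A^Q_\theta)+\int_0^\lambda(Q(0)-Q)+\sum_\theta\int_{(0,\infty)}b_\theta\diff(-R^Q_\theta).
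\end{equation}
All three terms on the right are nonnegative, so $U(u)\geq V(\lambda)$. We use two auxiliary lemmas, which are proved in Section~\ref{app:aux}. Neither needs atomless values.

\begin{alemma}\label{lem:compact}
Every sequence $Q_k\in\cQ$ with $\sup_kQ_k(0)<\infty$ has a subsequence that converges to a nonincreasing, right-continuous $\bar Q$ at all its continuity points in $(0,\infty)$. Along this subsequence, $Q:=\bar Q-\bar Q(\infty)\in\cQ$ satisfies $Q(0)\leq\liminf Q_k(0)$ and $\pi(Q)\geq\limsup\pi(Q_k)$.
\end{alemma}

\begin{alemma}\label{lem:dual}
For each $\lambda>0$, some $\lambda$-schedule satisfies $U(u)=V(\lambda)$.
\end{alemma}

\begin{proof}[Proof of Lemma~\ref{lem:system}]
Any $Q$ with $L_\lambda(Q)\geq0$ has $Q(0)\leq W/\lambda$, and $L_\lambda(0)=0$. By Lemma~\ref{lem:compact}, $L_\lambda$ has a maximizer. Fix one schedule $u$ from Lemma~\ref{lem:dual}. By \eqref{eq:gap}, \emph{every} maximizer $Q$ has the following properties:
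\begin{compactenum}[(a)]
\item $Q=S_\theta+R^Q_\theta$ almost everywhere on $\{u_\theta>0\}$;
\item $Q$ is constant on $[0,\lambda)$;
\item $R^Q_\theta$ is constant on each component of the open set $\{b_\theta>0\}\subset(0,\infty)$.
\end{compactenum}

\medskip\noindent\textbf{Step 1: A limiting group at every markup.}
We claim that for every $t\geq\lambda$ there is a group $\theta(t)$ with
\begin{equation}\label{eq:active}
b_{\theta(t)}(t)>0\qquad\text{and}\qquad\int_t^{t+\delta}u_{\theta(t)}(s)\diff s>0\quad\text{for all }\delta>0 .
\end{equation}
The set $I:=\{\theta:b_\theta(t)>0\}$ is nonempty because $\sum_\theta b_\theta(t)=\lambda$. For $\theta\notin I$, the inequality $b_\theta(t+\delta)\geq0$ gives $\int_t^{t+\delta}u_\theta\leq\alpha_\theta\delta$. Since the $u_\theta$ sum to one,
\[
\sum_{\theta\in I}\int_t^{t+\delta}u_\theta\geq\delta\sum_{\theta\in I}\alpha_\theta>0 .
\]
As $I$ is finite, one of its members has a positive integral for arbitrarily small $\delta$, and hence for all $\delta$. This proves the claim. The choice of $\theta(t)$ depends only on $u$.

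\medskip\noindent\textbf{Step 2: Every maximizer is continuous and solves the system.}
Let $Q$ be a maximizer, let $t\geq\lambda$, and put $\theta=\theta(t)$. By (a), \eqref{eq:active} and right-continuity,
\begin{equation}\label{eq:touch}
Q(t)=S_\theta(t)+R^Q_\theta(t).
\end{equation}
By \eqref{eq:RA}, $Q\leq S_{\theta'}+R^Q_{\theta'}$ everywhere and for every $\theta'$. The function $S_\theta$ is continuous, and $R^Q_\theta$ is constant near $t$ by (c). Hence $Q(t-)\leq S_\theta(t)+R^Q_\theta(t)=Q(t)$. Together with (b), this shows that $Q$ is continuous on $[0,\infty)$, and so is each $R^Q_\theta$. By (a) and (c), the pair $(u,R^Q)$ solves \eqref{eq:system}. By (b) and \eqref{eq:touch}, $Q$ is the associated curve \eqref{eq:envelope}.

\medskip\noindent\textbf{Step 3: The maximizer is unique.}
Let $Q$ and $\tilde Q$ be maximizers. By \eqref{eq:touch},
\[
Q(t)-\tilde Q(t)=R^Q_{\theta(t)}(t)-R^{\tilde Q}_{\theta(t)}(t)\qquad\text{for every }t\geq\lambda .
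\]
Each open set $\{b_\theta>0\}$ has countably many components, and $R^Q_\theta-R^{\tilde Q}_\theta$ is constant on each of them. Since $b_{\theta(t)}(t)>0$, the function $Q-\tilde Q$ takes only countably many values on $[\lambda,\infty)$. It is continuous, so it is constant there. It vanishes at infinity, so the constant is zero. By (b) and continuity, $Q=\tilde Q$ everywhere.

\medskip\noindent\textbf{Step 4: Every solution of the system gives the maximizer.}
Let $(\hat u,R)$ solve \eqref{eq:system}, and define $Q\in\cQ$ by \eqref{eq:envelope}. Then $Q\leq S_\theta+R_\theta$ on $[0,\infty)$. Since $R_\theta$ is nonincreasing, $R_\theta\geq R^Q_\theta$. Apply \eqref{eq:parts} to $(\hat u,Q,R)$, use \eqref{eq:system}, and let $T\to\infty$. This gives
\[
\pi(Q)-\sum_\theta\alpha_\theta\int_0^\infty(R_\theta-R^Q_\theta)=U(\hat u)+\lambda Q(0).
\]
But $U(\hat u)\geq V(\lambda)\geq L_\lambda(Q)$. Hence $Q$ is the maximizer, and $R_\theta=R^Q_\theta$ by right-continuity.

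\medskip\noindent\textbf{Step 5: The function $m$.}
Adding the inequalities $L_\lambda(Q_\lambda)\geq L_\lambda(Q_{\lambda'})$ and $L_{\lambda'}(Q_{\lambda'})\geq L_{\lambda'}(Q_\lambda)$ gives $(\lambda'-\lambda)(m(\lambda)-m(\lambda'))\geq0$. So $m$ is nonincreasing. Also $m(\lambda)\leq W/\lambda$, which tends to zero as $\lambda\to\infty$.

The function $V$ is finite and convex, and hence continuous on $(0,\infty)$. Suppose that $\lambda_k\to\lambda>0$ and $m(\lambda_k)\to\bar m$. Lemma~\ref{lem:compact}, applied to $Q_{\lambda_k}$, gives a $Q$ with
\[
V(\lambda)=\lim_k\big[\pi(Q_{\lambda_k})-\lambda_km(\lambda_k)\big]\leq\pi(Q)-\lambda\bar m\leq L_\lambda(Q)\leq V(\lambda).
\]
Thus $Q=Q_\lambda$ and $\bar m=m(\lambda)$. As $m$ is locally bounded, it is continuous.

Finally, each $Q^\nu-S_\theta$ is nonincreasing, so $A^{Q^\nu}_\theta=S_\theta$ and $\pi(Q^\nu)=W$. Hence $\pi(Q_\lambda)\geq V(\lambda)\geq W-\lambda M$. Suppose that $m(\lambda)\leq1$ for all $\lambda$. Letting $\lambda\to0$ in Lemma~\ref{lem:compact} gives a $Q$ with $Q(0)\leq1$ and $\pi(Q)=W$. Then $A^Q_\theta=S_\theta$, so $Q-S_\theta=R^Q_\theta$ is nonincreasing for every $\theta$. The measure $-\diff Q$ therefore dominates $\nu$, which implies $M\leq1$. Thus, if $M>1$, then $m$ exceeds one somewhere, and a root exists by continuity.
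\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First fix $c$. Suppose that $M\leq1$. Then $p^\star$ earns $\pi(Q^\nu)=W$. Under any rule, profit plus consumer surplus equals $\EE[(v-c)\one\{p\leq v\}]\leq W$. So $p^\star$ is optimal, and every optimal rule leaves zero surplus and serves exactly the consumers with $v>c$, up to a null set.

Suppose that $M>1$ and $m(\lambda)=1$. Let $p$ be non-discriminatory with offer curve $Q$. By Proposition~\ref{prop:curve}(i) and Lemma~\ref{lem:system},
\[
\Pi(p)\leq\pi(Q)\leq L_\lambda(Q)+\lambda\leq L_\lambda(Q_\lambda)+\lambda=\pi(Q_\lambda)=\Pi(p^\star).
\]
So $p^\star$ is optimal, and equality forces $Q=Q_\lambda$. In particular, $Q_\lambda$ is the unique maximizer of $\pi$ subject to $Q(0)\leq1$, and it does not depend on the root chosen. Since $Q_\lambda(0)=1$, this curve determines the whole price distribution. Proposition~\ref{prop:curve}(ii) gives the claims about purchases and transaction prices. It also gives $CS(c,\theta;p)\leq CS(c,\theta;p^\star)$, with equality only if the same $\theta$-consumers are served.

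Next we check measurability in $c$. The curve $Q^\nu$, and hence $M$, is measurable in $c$ because
\[
Q^\nu(t)=\lim_{k\to\infty}\sum_{j\geq0}\max_\theta\big[S_\theta(t+j2^{-k})-S_\theta(t+(j+1)2^{-k})\big].
\]
Curves with $Q(0)\leq1$ correspond to subprobability measures on $(0,\infty)$, which form a standard Borel space. The infimum in \eqref{eq:g} may be taken over rational $s$, so $\pi$ is jointly Borel in $(c,Q)$. A Borel function on a product of standard Borel spaces whose maximum in the second variable is always attained has a universally measurable maximizer \citep[Proposition~7.50]{BS78}. Where $M>1$, this maximizer is $Q^\star$ by uniqueness. After a change on a null set of costs, $c\mapsto Q^\star$ is Borel, and \eqref{eq:rule} defines a measurable rule.

This rule is optimal at almost every cost, which proves (i). Its profit is finite, so every optimal rule is also optimal at almost every cost. This proves (iii) and the inequality in (ii). If that inequality were strict for some group on a set of costs of positive probability, then $p^\star$ would dominate $p$. The rest of (ii) follows.
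\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $(u,R)$ solve \eqref{eq:system}. On $[\lambda,\infty)$, put $D:=R_l-R_h$ and $b:=b_h$. Then $D$ is continuous, has bounded variation, and vanishes at infinity. We have $b_l=\lambda-b$, $b(\lambda)=\alpha\lambda$, $b'=\alpha-u_h$, and
\[
(S_h+R_h)-(S_l+R_l)=\Delta-D .
\]
So the second line of \eqref{eq:system} gives the first line of \eqref{eq:iron}. By the first line of \eqref{eq:system}, both $R_\theta$ are constant on $[0,\lambda]$, the measure $-\diff R_h$ is carried by $\{b=0\}$, and $-\diff R_l$ is carried by $\{b=\lambda\}$. These sets are disjoint, so $-\diff R_h=(\diff D)^+$ and $-\diff R_l=(\diff D)^-$. Thus \eqref{eq:iron} holds, and $R_h$ and $R_l$ are the total increase and decrease of $D$.

Conversely, take any pair $(D,b)$ as in (ii). Put $u_h:=\alpha-b'$ and $u_l:=1-u_h$ on $(\lambda,\infty)$, and define $R_h,R_l$ from $D$ as in (i). This solves \eqref{eq:system}, so $D$ is unique by Lemma~\ref{lem:system}. It remains to show that $D=D_\lambda$.

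We use two consequences of \eqref{eq:iron}. First, $D$ is locally nonincreasing where $b>0$, and locally nondecreasing where $b<\lambda$. Second,
\begin{equation}\label{eq:contact}
b(s)\in\{0,\lambda\}\quad\Longrightarrow\quad s>\lambda\ \text{ and }\ \Delta(s)=D(s).
\end{equation}
Indeed, $b(\lambda)$ is interior. And if $\Delta(s)\neq D(s)$, then $b$ is strictly monotone near $s$, so it cannot have an extremum there. Now fix $t\geq\lambda$.

\medskip\noindent\textbf{Case 1: $y<D(t)$ and $y\neq0$.}
Let $J$ be the component of $\{D>y\}$ in $[\lambda,\infty)$ that contains $t$, with endpoints $s_0\leq t<s_1\leq\infty$. If $s_0=\lambda$, then $B_y(s_0)=b(s_0)$. Otherwise $D(s_0)=y$ and $D>y$ just to the right, which forces $b(s_0)=0$. In both cases $B_y(s_0)\geq b(s_0)$.

Almost everywhere on $J$ we have $Z_y'\geq b'$. Indeed, $Z_y'=\alpha$ where $\Delta>y$, and both derivatives equal $\alpha-1$ where $\Delta\leq y<D$. On any subinterval of $J$ where $B_y<b$, we have $B_y<\lambda$. There the term $\eta^1$ of footnote~\ref{fn:sk} is constant, so $B_y-b$ is nondecreasing. Hence $B_y-b$ cannot become negative, and $B_y\geq b$ on the closure of $J$.

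Next, $B_y>0$ on $J$. If $B_y(s)=0$ for some $s\in J$, then $b(s)=0$, and \eqref{eq:contact} gives $s>\lambda$ and $\Delta(s)>y$. Near $s$, the path $Z_y$ is then strictly increasing and $B_y<\lambda$. So $B_y$ is strictly increasing near $s$, and is negative just before $s$. This is impossible.

If $s_1<\infty$, then $D(s_1)=y$ and $D>y$ just to the left. This forces $b(s_1)=\lambda$, and so $B_y(s_1)=\lambda$. If $s_1=\infty$, then $y<0$, because $D$ vanishes at infinity and $y\neq0$. So $\Delta>y$ eventually, and $B_y$ reaches $\lambda$ after $t$. In either case $y$ belongs to the set in \eqref{eq:D}.

\medskip\noindent\textbf{Case 2: $y>D(t)$.}
Let $J$ be the component of $\{D<y\}$ that contains $t$, with endpoints $s_0$ and $s_1$. Now either $s_0=\lambda$ or $b(s_0)=\lambda$, so $B_y(s_0)\leq b(s_0)$. On $J$, we have $Z_y'=\alpha-1\leq b'$ where $\Delta\leq y$, and $Z_y'=b'=\alpha$ where $\Delta>y>D$. The comparison in Case 1, with the two boundaries exchanged, gives $B_y\leq b$ on the closure of $J$.

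If $B_y(s)=\lambda$ for some $s\in J$, then \eqref{eq:contact} gives $s>\lambda$ and $\Delta(s)<y$. So $B_y$ is strictly decreasing near $s$, which is impossible. Thus $B_y<\lambda$ on $J$. If $s_1<\infty$, then $b(s_1)=0$, and so $B_y(s_1)=0$. Hence $y$ does not belong to the set in \eqref{eq:D}.

\medskip
The two cases give $D_\lambda(t)=D(t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:box}]
Fix a group and drop its subscript. For an optimal rule, let $Y(t):=\PP[v-c>t,\ p\leq v\mid\theta]$. By Proposition~\ref{prop:curve}(ii), $Y\geq A$ and the group's surplus is $\int_0^\infty(Y-A)$. The function $S-Y$ counts non-buyers, so it is nonincreasing. For $s\leq t$ we get $S(t)-Y(t)\leq S(s)-Y(s)\leq H(s)$. Hence
\[
Y(t)\geq\underline Y(t):=S(t)-\min_{s\leq t}H(s).
\]
This is the lower bound. The upper bound is \eqref{eq:CS}.

Conversely, call a function $Y$ admissible if $Y$ and $S-Y$ belong to $\cQ$, $Y\geq A$, and $Y(0)=A(0)$. Given such a $Y$, use the index $r$ to select a consumer with value $c+t$ with probability $(\diff Y/\diff S)(t)\in[0,1]$. Give the selected consumers the offers described by $A$, in increasing order of value. They all buy, because $Y\geq A$. Give the offers described by $Q^\star-A$, which have mass $1-A(0)$, to the other consumers. Doing this in each group yields a rule with offer curve $Q^\star$ and profit at least $\pi(Q^\star)$, so the rule is optimal. By Proposition~\ref{prop:curve}(ii), almost no unselected consumer buys. The group's surplus is therefore $\int_0^\infty(Y-A)$.

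The function $\min\{S,A(0)\}$ is admissible. So is $\underline Y$. It is nonincreasing because
\[
\underline Y(t)=\max_{s\geq0}\big[A(s)-(S(s)-S(t))^+\big],
\]
and the other requirements follow directly from its definition. Convex combinations of these two functions are admissible, and the weight can be chosen separately for each group.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Since $Q^\star(\lambda)=1$, almost no consumer with $c<v<c+\lambda$ buys. These consumers have positive mass in every group, so every welfare loss is positive.

Each $b_\theta(\lambda)=\alpha_\theta\lambda$ is positive, so all the $R_\theta$ are constant on $[0,\lambda+\delta]$ for some $\delta>0$. By \eqref{eq:envelope}, $Q^\star$ is strictly decreasing on $[\lambda,\lambda+\delta]$. Hence $A_\theta(t)<A_\theta(0)$ for all $t>\lambda$. By \eqref{eq:CS}, zero surplus for group $\theta$ then implies $A_\theta=S_\theta$ on $(\lambda,\infty)$. If this held for two groups, then $S_\theta-S_{\theta'}=R_{\theta'}-R_\theta$ would be constant on $(\lambda,\lambda+\delta)$, contrary to the hypothesis.

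Let $n=2$ and suppose that one group, which we may label $h$, has zero surplus. Then $\Delta\leq D_\lambda$ on $(\lambda,\infty)$. Since $R_l(\lambda)\geq1-S_l(\lambda)>0$, the path $b$ reaches $\lambda$. Just before it first does so, we have $0<b<\lambda$, so $D_\lambda$ is constant. The level sets of $\Delta$ are null, so $\Delta<D_\lambda$ and $b'=\alpha-1<0$ almost everywhere on that interval. This contradicts the fact that $b$ reaches $\lambda$ at its right end.
\end{proof}

\subsection{Proofs of the Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Helly's selection theorem gives the subsequence, and $Q(0)\leq\bar Q(0+)\leq\liminf Q_k(0)$. For continuity points $s,t>0$, equation \eqref{eq:g} gives
\[
\limsup_kA^{Q_k}_\theta(t)\leq(Q(t)-Q(s))^++S_\theta(s).
\]
The right side is right-continuous in $s$, so its infimum over continuity points is $A^Q_\theta(t)$. Since $A^{Q_k}_\theta\leq S_\theta$ and $S_\theta$ is integrable, the reverse Fatou lemma gives $\limsup\pi(Q_k)\leq\pi(Q)$.
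\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Use the grid $\mathcal X_K$ and the rounded net value $x^K$ from Section~\ref{sec:ext}. For $t\leq x$ in $\mathcal X_K$, introduce variables $w_\theta(x,t)\geq0$ for sales and $\mu(t)\geq0$ for offers. Consider the finite linear program
\begin{gather*}
\max\ \sum_\theta\sum_{t\leq x}\alpha_\theta\,t\,w_\theta(x,t)-\lambda\sum_t\mu(t)\\
\text{s.t.}\quad\sum_{t:\,t\leq x}w_\theta(x,t)\leq\PP[x^K=x\mid\theta],\qquad\sum_{x:\,x\geq t}w_\theta(x,t)\leq\mu(t).
\end{gather*}
The zero vector is feasible. Given a feasible point, let $Q(t):=\sum_{t'>t}\mu(t')$. The counting argument in \eqref{eq:hall} bounds the objective by $L_\lambda(Q)\leq V(\lambda)$. By linear programming duality, there are nonnegative functions $\phi_\theta,\beta_\theta$ on $\mathcal X_K$ with
\[
\phi_\theta(x)+\beta_\theta(t)\geq\alpha_\theta t\quad(t\leq x),\qquad\sum_\theta\beta_\theta(t)\leq\lambda,\qquad\sum_\theta\EE[\phi_\theta(x^K)\mid\theta]\leq V(\lambda).
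\]

Put $\hat\phi_\theta(t):=\min\{\alpha_\theta t,\ \min_{x\geq t}\phi_\theta(x)\}$. This function is nondecreasing, lies in $[0,\alpha_\theta t]$, and satisfies $\alpha_\theta t-\beta_\theta(t)\leq\hat\phi_\theta(t)\leq\phi_\theta(t)$. Interpolate it linearly between grid points, and extend it with slope $\alpha_\theta$ beyond $K$. Then $\Phi:=\sum_\theta\hat\phi_\theta$ is continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(t)\geq(t-\lambda)^+$ for all $t\geq0$.

Let $\tau(t)$ be the least $s$ with $\Phi(s)=(t-\lambda)^+$. Then $\tau$ is nondecreasing and $\tau(t)\leq t$. So the functions $\psi^K_\theta:=\hat\phi_\theta\circ\tau$ are nondecreasing and satisfy
\[
0\leq\psi^K_\theta(t)\leq\alpha_\theta t,\qquad\sum_\theta\psi^K_\theta(t)=(t-\lambda)^+,\qquad\sum_\theta\EE[\psi^K_\theta(x^K)\mid\theta]\leq V(\lambda).
\]
Nondecreasing functions whose sum is $1$-Lipschitz are each $1$-Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly as $K\to\infty$. The limits $\psi_\theta$ are nondecreasing, $1$-Lipschitz, and have the first two properties. Hence $u_\theta:=\psi_\theta'$ is a $\lambda$-schedule, after a change on a null set. Since $x^K\to(v-c)^+$, Fubini's theorem and Fatou's lemma give
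\[
U(u)=\sum_\theta\EE[\psi_\theta((v-c)^+)\mid\theta]\leq V(\lambda).
\]
The reverse inequality follows from \eqref{eq:gap}.
\end{proof}

\subsection{Proofs for the Extensions}

\begin{proof}[Proof of Proposition~\ref{prop:atoms}]
The proof of Proposition~\ref{prop:curve}(i) uses only two facts about the rank: it is uniform, and $z<S_\theta(t)$ implies $v-c>t$. Both hold for the randomized rank. By Lemma~\ref{lem:compact}, $\pi$ has a maximizer subject to $Q(0)\leq1$, and the corresponding rule $p^Q$ is optimal.

For the example, let $c=0$ and $\alpha_l=\alpha_h=1/2$. Let values be uniform on $\{2,4\}$ in group $l$ and uniform on $\{3,6\}$ in group $h$, so that $M=2$. As in \citet{SY25}, a non-discriminatory rule can be viewed as a coupling of the two groups with one price for each pair: draw the price, and then draw one value from each group conditional on it. Each pair has a unique best price:
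\[
\begin{array}{c|cccc}
(v_l,v_h)&(2,3)&(4,6)&(2,6)&(4,3)\\\hline
\text{best price}&2&4&6&3\\
\text{profit}&2&4&3&3
\end{array}
\]
Every coupling puts mass $q/2$ on each of the first two pairs and $(1-q)/2$ on each of the last two, for some $q\in[0,1]$. At the best prices, every coupling earns $3$. The surplus vectors of optimal rules are therefore exactly
\[
(CS_l,CS_h)=\Big(\frac{1-q}{2},\ \frac{3q}{2}\Big),\qquad q\in[0,1].
\]
None of these dominates another, and the price distribution varies with $q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
(i) Let $\pi^K$ be defined as in \eqref{eq:RA} with $S^K_\theta$ in place of $S_\theta$, so that $\pi^K\leq\pi$. For fixed $Q$, the best choice of $R_\theta$ in \eqref{eq:LP} is the corresponding rejection curve. Thus $Q^K$ maximizes $\pi^K$ among offer curves of markups in $\mathcal X_K$.

Take an optimal rule of the form $p^Q$ and round its markups down to $\mathcal X_K$. Every original buyer has $x^K$ at least as large as the rounded markup, and pays at most $1/K+(v-c-K)^+$ less. Applying \eqref{eq:hall} to the rounded values and markups gives
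\[
\pi(Q^K)\geq\pi^K(Q^K)\geq\Pi(p^Q)-1/K-\EE[(v-c-K)^+].
\]
Now suppose that values are atomless and $M>1$. By Lemma~\ref{lem:compact} and the uniqueness of the optimal curve, every subsequential limit $\bar Q$ satisfies $\bar Q-\bar Q(\infty)=Q^\star$. Since $\bar Q\leq1=Q^\star(0)$, we have $\bar Q=Q^\star$. So the markup distributions converge weakly to a continuous distribution, and their distribution functions converge uniformly.

(ii) Let $c=0$ and $I_j:=[T-k+j-1,\,T-k+j)$ for $j=1,\dots,k$. Group $0$ has weight $1-k/T$ and value $T$. Each group $i=1,\dots,k$ has weight $1/T$. Its demand $S_i$ equals $1$ on $[0,T-k)$, equals $s_{ij}$ on $I_j$, and vanishes from $T$ onward. Duality for the assignment problem gives
\[
a=\max_{e\in\RR^k}\Big[\sum_j\min_i(s_{ij}+e_i)-\sum_ie_i\Big].
\]
The bracket is unchanged by a common shift of $e$, so choose a maximizer with $\min_ie_i=0$. Let $Q$ equal $1$ on $[0,T-k)$, equal $\min_i(s_{ij}+e_i)\leq1$ on $I_j$, and vanish from $T$ onward. Then $Q\in\cQ$, $R^Q_0=0$, and $R^Q_i\leq e_i\one\{t<T\}$. Hence $\pi(Q)\geq T-k+a$.

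Conversely, take any $Q\in\cQ$ with $Q(0)\leq1$, and put $e_i:=R^Q_i(T-k)\in[0,1]$. Then $Q\leq s_{ij}+e_i$ on $I_j$, and $R^Q_i\geq e_i$ on $[0,T-k]$. All the $A^Q_\theta$ vanish from $T$ onward. Therefore
\[
\pi(Q)\leq T-k+\sum_j\min_i(s_{ij}+e_i)-\frac{T-k}{T}\sum_ie_i\leq T-k+a+\frac{k^2}{T}.
\]
By Proposition~\ref{prop:atoms}, the optimal profit is the maximum of $\pi(Q)$ over these curves.
\end{proof}

\end{document}
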